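\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\tps}{\theta_{\mathrm{PS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Weak Convexity in Performative Prediction:\\ Exact Constants for RSI, PL and Quadratic Growth}
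\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed predictor can change the data on which it is evaluated. If the loss is strongly convex and the shift is weak and mixture dominant, the resulting performative risk is convex. Zhao (2022) replaced strong convexity by two of its standard relaxations, assuming that the performative optimum is also stable, and left the Polyak--{\L}ojasiewicz (PL) condition open. We determine what these relaxations guarantee when the optimum need not be stable.

Let the loss be $L$-Lipschitz in the data, let the shift be $\epsilon$-sensitive, and let the relaxation hold with constant $\mu$. A stable point is then within $\frac12L^2\epsilon^2/\mu$ of optimal. We prove that, in dimension $d$, it takes $e^{\Omega(d)}$ deployments to bring the factor $\frac12$ below $\frac16$ under weak strong convexity or the restricted secant inequality, below an explicit constant $c_{\PL}\approx0.271$ under PL, or below $\sqrt2-1$ under quadratic growth. This holds for every $\epsilon>0$, even if the loss is known and smooth and distributions are observed exactly. All three constants are optimal: an algorithm with $O(d/\delta^2)$ deployments attains them up to $\delta+O(\epsilon)$.
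\end{abstract}

\section{Introduction}

A model that is used to make decisions tends to change the population it was fitted to. \citet{perdomo} describe this by a map that assigns a data distribution $\D(\theta)$ to each parameter $\theta\in\R^d$. For a loss $\ell$, the \emph{decoupled performative risk} and the \emph{performative risk} are
\[
\DPR(\theta_1,\theta_2)=\E_{z\sim\D(\theta_1)}\ell(z;\theta_2),\qquad \PR(\theta)=\DPR(\theta,\theta).
\]
The learner wants to approach $\PR^*=\min_\theta\PR(\theta)$. It knows $\ell$, but it can learn about $\D$ only by deploying models.

\citet{miller} proved that $\PR$ is convex when the loss is strongly convex (SC), the shift is weak, and $\DPR$ is convex in its first argument. \citet{zhao} asked whether the usual relaxations of SC can take its place. That paper treats weak strong convexity (WSC) and the restricted secant inequality (RSI), under the hypothesis that the optimum is a fixed point of retraining. Without this hypothesis, it uses quadratic growth (QG) to show that such a fixed point lies near the optimum, and it proposes to continue optimizing from there. It names the PL condition as the main direction for further work. We ask how far this program can go:

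\begin{center}
\emph{Starting from a stable point, how close to $\PR^*$ can a learner get\\ under each relaxation of strong convexity?}
\end{center}

The table gives the worst-case excess risk in units of $L^2\epsilon^2/\mu$, for large $d$ and to leading order in $\epsilon$. We call the entry in the last row the \emph{price} of the condition.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & SC & WSC, RSI & PL & QG\\
\hline
stable point & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
best learner with $e^{o(d)}$ deployments & $0$ & $1/6$ & $c_{\PL}\approx0.271$ & $\sqrt2-1$\\
\hline
\end{tabular}
\end{center}
The first row and the first column follow from the works above. To our knowledge the other three entries are new, both as upper and as lower bounds. They show that each relaxation lets the learner improve on the stable point, and that none lets it reach the optimum. They also separate conditions that all give linear convergence in ordinary smooth optimization (SC, RSI and PL).

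Section~\ref{sec:upper} gives an algorithm that attains the three constants. Section~\ref{sec:lower} constructs instances on which any improvement takes exponentially many deployments.

\section{Background}

\subsection{Key concepts}

\paragraph{Performative stability.} A point $\tps$ is \emph{stable} if it minimizes $\DPR(\tps,\cdot)$. Retraining converges to such a point for strongly convex losses and weak shifts \citep{perdomo}. \citet{liwai} study a stationary version of stability for nonconvex losses. Lower bounds are known for the rate of retraining \citep{khorsandi}, for computing stable points under strong shifts \citep{anagnostides}, and for the number of deployments needed to find stable mixtures \citep{farina}. These bounds concern the cost of reaching stability. Here, as in Section~4 of \citet{zhao}, the stable point is given.

\paragraph{Performative optimality.} An \emph{optimum} is a minimizer of $\PR$. It lies within $2L\epsilon/\mu$ of a stable point under SC \citep[Theorem 4.3]{perdomo}, and also under QG \citep[Section 4]{zhao}. The same argument bounds the excess risk of the stable point by $L^2\epsilon^2/(2\mu)$. We know of no earlier method that improves this bound with polynomially many deployments under the hypotheses of this paper. \citet{jagadeesan} find optima without any convexity, at a cost that is exponential in $d$ in the worst case.

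\paragraph{Deployments.} A learner knows $\ell$, $\tps$ and the constants in the assumptions below. It adaptively deploys parameters $\theta$, observes each $\D(\theta)$ exactly, and finally returns some $\hat\theta$. It may be randomized, and its computation is free. Our lower bound holds in this generous model. Our upper bound also holds with finitely many samples.

\subsection{Assumptions on the loss function}

Norms are Euclidean, $L,\epsilon,\mu>0$ and $\beta\ge0$. The loss is continuously differentiable in $\theta$.

\begin{assumption}[Smoothness]\label{a:smooth}
$\|\nabla_\theta\ell(z;\theta)-\nabla_\theta\ell(z';\theta)\|\le\beta\|z-z'\|$ for all $z,z',\theta$.
\end{assumption}

\begin{assumption}[Lipschitzness]\label{a:lip}
$|\ell(z;\theta)-\ell(z';\theta)|\le L\|z-z'\|$ for all $z,z',\theta$.
\end{assumption}

\citet{zhao} states the second assumption for $\nabla_z\ell$ but uses it in the form above. Our hard instances satisfy both forms.

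\subsection{Assumptions on the performative shift}

Every $\D(\theta)$ has a finite mean, and $W$ denotes the Wasserstein-1 distance.

\begin{assumption}[Sensitivity]\label{a:sens}
$W(\D(\theta),\D(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}[Mixture dominance]\label{a:mix}
$\DPR(\cdot,\theta)$ is convex for every $\theta$.
\end{assumption}

We write
\[
U=L^2\epsilon^2/\mu,\qquad \rho=\beta\epsilon/\mu .
\]
Under these assumptions, a $\mu$-strongly convex loss makes $\PR$ convex whenever $\rho\le\frac12$ \citep[Theorem 3.1]{miller}. Derivative-free convex optimization then gives the entry $0$ in the table.

\section{Beyond the stable point}\label{sec:upper}

\subsection{Weaker notions of strong convexity and their prices}

\begin{definition}
Let $F$ be continuously differentiable with a unique minimizer $\theta^*$. It satisfies one of the following conditions with constant $\mu$ if the corresponding inequality holds for all $\theta$:
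\begin{align*}
\text{(WSC)}\quad&\ip{\nabla F(\theta)}{\theta-\theta^*}\ge F(\theta)-F(\theta^*)+\tfrac\mu2\|\theta-\theta^*\|^2,\\
\text{(RSI)}\quad&\ip{\nabla F(\theta)}{\theta-\theta^*}\ge\mu\|\theta-\theta^*\|^2,\\
\text{(PL)}\quad&\|\nabla F(\theta)\|^2\ge2\mu\,(F(\theta)-F(\theta^*)),\\
\text{(QG)}\quad&F(\theta)-F(\theta^*)\ge\tfrac\mu2\|\theta-\theta^*\|^2.
\end{align*}
\end{definition}

See \citet{karimi} for their history. The function $\frac\mu2\|\theta\|^2$ satisfies all four with equality. With no change in $\mu$,
\begin{equation}\label{eq:chain}
\text{WSC}\Rightarrow\text{RSI}\Rightarrow\text{QG},\qquad \text{WSC}\Rightarrow\text{PL}\Rightarrow\text{QG};
\end{equation}
Appendix~\ref{app:prelim} recalls why. From now on $\C$ denotes one of the four conditions.

\begin{assumption}\label{a:cond}
$\tps$ is the unique minimizer of $\DPR(\tps,\cdot)$, and this function satisfies $\C$ with constant $\mu$.
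\end{assumption}

The constants in our theorems are
\[
c_{\mathrm{WSC}}=c_{\mathrm{RSI}}=\tfrac16,\qquad c_{\PL}=\max_{V>0}\big(V-\tfrac12T_V^2\big),\qquad c_{\mathrm{QG}}=\sqrt2-1,
\]
where $s_V\in(0,\min\{1,\sqrt{2V}\})$ and $T_V$ are determined by
\begin{equation}\label{eq:TV}
\int_0^{s_V}\frac{\sqrt{1-t^2}}{V-t^2/2}\,dt=\arccos s_V,\qquad T_V=s_V\big(1+V-\tfrac12s_V^2\big).
\end{equation}
We prove that the maximum is attained and that
\begin{equation}\label{eq:bracket}
\tfrac16<\tfrac{135}{512}\le c_{\PL}\le\tfrac3{\pi^2}<\sqrt2-1 .
\end{equation}
The value $0.271$ is a numerical evaluation of this formula, and no proof uses it.

It is convenient to rescale. Put $\theta(x)=\tps+(L\epsilon/\mu)x$ and
\[
f(x)=\frac{\DPR(\tps,\theta(x))-\PR(\tps)}U,\qquad
g(x)=\frac{\DPR(\theta(x),\tps)-\PR(\tps)}U,
\]
and let $P(x)=(\PR(\theta(x))-\PR(\tps))/U$. Then $f$ satisfies $\C$ with constant $1$, and its minimum is $f(0)=0$.

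\begin{proposition}\label{prop:split}
Under Assumptions~\ref{a:smooth}--\ref{a:cond}, the function $g$ is convex and $1$-Lipschitz, and
\[
|P(x)-f(x)-g(x)|\le\rho\|x\|^2,\qquad P(x)\ge f(x)-\|x\|\ge-\tfrac12 .
\]
Moreover, $P$ has a minimizer $x^*$, and $f(x^*)\le\|x^*\|\le2$.
\end{proposition}

The bound $P\ge-\frac12$ is the first row of the table. It is attained when $\rho=0$, $f=\frac12\|x\|^2$ and $g$ is linear with slope one.

\begin{remark}
If $\theta(x)$ is stable then $P(x)\le g(x)$, so $\frac12\|x\|^2\le f(x)\le\rho\|x\|^2$. For $\rho<\frac12$ the stable point is therefore unique. In this range, the hypothesis of \citet{zhao} that the optimum is stable means that a learner holding $\tps$ has nothing left to do.
\end{remark}

\subsection{Establishing the upper bound}

One deployment of $\tps$ reveals all of $f$, while a deployment of $\theta(x)$ reveals the value $g(x)$. The task is thus to minimize the sum of a known nonconvex function and an unknown convex one. We first compute an \emph{anchor} $m\approx\argmin\{g+\frac\lambda2\|\cdot\|^2\}$, without looking at $f$. We then retrain once, with a penalty on the distance to the anchor. The weight $\lambda=\lambda_\C$ is
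\[
\lambda_{\mathrm{WSC}}=\lambda_{\mathrm{RSI}}=\tfrac32,\qquad \lambda_{\PL}=T_V/V\ge1,\qquad\lambda_{\mathrm{QG}}=1/\sqrt2,
\]
where $V$ is the maximizer supplied by Lemma~\ref{lem:curve} below.

\paragraph{Anchored retraining.} Fix $n\ge1$, and set $\tau=n^{-1/2}$ and $m_1=0$.
\begin{enumerate}
\item Deploy $\tps$ to learn $f$.
\item For $t=1,\dots,n$, draw $\xi_t\sim\mathcal N(0,I_d)$, deploy $\theta(m_t\pm\tau\xi_t)$, and set
\[
v_t=\frac{g(m_t+\tau\xi_t)-g(m_t-\tau\xi_t)}{2\tau}\,\xi_t,\qquad m_{t+1}=-\frac{v_1+\dots+v_t}{\lambda t}.
\]
\item Return $\hat\theta=\theta(\hat x)$, where $\hat x\in\argmin_{\|x\|\le2}\{f(x)+\|x-m_{n+1}\|\}$.
\end{enumerate}
Step 2 is stochastic gradient descent with the standard two-point estimator \citep{nesterov,shamir}. Step 3 minimizes a version of the upper confidence bound of \citet{jagadeesan}. Their method applies that bound at all points of a net. The new point here is that a single well-chosen anchor is minimax optimal.

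\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:cond}, anchored retraining makes $2n+1$ deployments and satisfies
\[
\E\,\PR(\hat\theta)-\PR^*\le\Big(c_\C+8\rho+18\sqrt{d/n}\Big)\frac{L^2\epsilon^2}{\mu}.
\]
Suppose also that $\E\|z-z'\|^2\le\sigma^2$ for independent $z,z'\sim\D(\theta)$ and all $\theta$. If each observed distribution is replaced by $k\ge n(L\sigma/U)^2$ fresh samples, the bound holds with $18+C_0\rho$ in place of $18$, where $C_0$ is an absolute constant.
\end{theorem}

The constants come from the following inequality.

\begin{lemma}\label{lem:anchor}
Let $f$ satisfy $\C$ with constant $1$ and have minimum $f(0)=0$. For all $m,x\in\R^d$ there is an $x'$ with $f(x')\le f(x)$ and
\[
f(x')+\|x'-m\|+\lambda_\C\ip m{x-m}\le f(x)+c_\C .
\]
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
An exact anchor satisfies $g(m)\le g(x^*)+\lambda\ip m{x^*-m}$. Since $g$ is $1$-Lipschitz, $(f+g)(\hat x)\le f(x')+\|x'-m\|+g(m)$ for every feasible $x'$. The lemma with $x=x^*$ bounds this by $(f+g)(x^*)+c_\C$. Appendix~\ref{app:upper} gives the full proof.
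\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor} for WSC, RSI and QG]
Under RSI, and hence under WSC, take $x'=x/2$. Then
\[
f(x)-f(x')=\int_{1/2}^1\ip{\nabla f(tx)}x\,dt\ge\tfrac38\|x\|^2 .
\]
With $r=\|x'-m\|$ we have $\ip m{x-m}=\frac14\|x\|^2-r^2$. Therefore
\[
f(x')-f(x)+r+\tfrac32\ip m{x-m}\le r-\tfrac32r^2\le\tfrac16 .
\]
Under QG, put $y=x-m$ and $\lambda=1/\sqrt2$. Average $f(x')-f(x)+\|x'-m\|+\lambda\ip my$ over $x'=0$ and $x'=x$, with weights $\lambda$ and $1-\lambda$. As $f(x)\ge\frac12\|m+y\|^2$, the average is at most
\[
\lambda\big(\|m\|-\tfrac12\|m\|^2\big)+(1-\lambda)\|y\|-\tfrac\lambda2\|y\|^2\le\frac\lambda2+\frac{(1-\lambda)^2}{2\lambda}=\sqrt2-1 .\qedhere
\]
\end{proof}

\subsection{Establishing the constant under PL}

Under QG we could choose $x'$ only from $\{0,x\}$, and under RSI from the segment $[0,x]$. Under PL we choose it on a gradient flow line. This is a $1$-Lipschitz curve $\gamma$ from $0$ to $x$ with $f(\gamma(s))=s^2/2$. The curve is unfavorable if $s^2/2+\|\gamma(s)-m\|\ge V$ for all $s$, that is, if it avoids a shrinking ball of radius
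\[
R(s)=V-s^2/2
\]
around the anchor. The worst curve turns through a right angle around this ball as quickly as possible. It follows the boundary for a while and then leaves along a tangent.

To write it down, put the anchor at the origin of $\R^2$. For $0\le s\le s_V$ let
\begin{equation}\label{eq:y}
\psi(s)=\int_0^s\frac{\sqrt{1-t^2}}{R(t)}\,dt,\qquad \vartheta(s)=\psi(s)+\arcsin s,\qquad y(s)=R(s)\big(\cos\psi(s),\sin\psi(s)\big).
\end{equation}
Differentiation gives $y'=(-\sin\vartheta,\cos\vartheta)$, and \eqref{eq:TV} says that $\vartheta(s_V)=\pi/2$. For $s\ge s_V$, continue the curve with $\vartheta=\pi/2$.

\begin{lemma}\label{lem:curve}
\emph{(i)} For every $V>0$, the number $s_V$ is well defined, $\|y(s)\|+s^2/2\ge V$ for all $s\ge0$, and $y(0)=(V,0)$ and $y(T_V)=(0,b)$ with $0<b\le T_V$.

\emph{(ii)} The maximum defining $c_{\PL}$ is attained at some $V\in[\frac12,2]$ with $V\le T_V\le2$ that has the following property. For every $T'\ge0$ and every $1$-Lipschitz curve $Z$ on $[0,T']$ in a Euclidean space,
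\begin{equation}\label{eq:curve}
\min_{0\le s\le T'}\Big(\|Z(s)\|+\frac{s^2}2\Big)\le\frac{T'^2}2+c_{\PL}+\frac{T_V}{V}\ip{Z(0)}{Z(T')} .
\end{equation}

\emph{(iii)} The bounds \eqref{eq:bracket} hold.
\end{lemma}

Taking $Z=\gamma-m$ and $T'=\sqrt{2f(x)}$ in \eqref{eq:curve} proves Lemma~\ref{lem:anchor} for PL. The flow line $\gamma$ is constructed in Appendix~\ref{app:prelim}. Appendix~\ref{app:curve} proves Lemma~\ref{lem:curve} through a weighted Wirtinger inequality in which $y$ is a case of equality.

\section{Can any learner do better?}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\C$, $\delta\in(0,1]$ and $L,\epsilon,\mu>0$. Let $d$ be so large that $N=\lfloor e^{\delta^2(d-1)/200}\rfloor\ge2$. There are a loss $\ell$ and distribution maps $\D_1,\dots,\D_N$ with the following properties.
\begin{enumerate}
\item[(a)] Each pair $(\ell,\D_i)$ satisfies Assumptions~\ref{a:smooth}--\ref{a:cond} with $\tps=0$, for every $\beta\ge0$. In fact $\ell(z;\cdot)$ satisfies $\C$ with constant $\mu$ for every $z$.
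\item[(b)] The gradients of $\ell(z;\cdot)$ and $\PR$ are $M\mu$-Lipschitz, where $M$ depends only on $\delta$.
\item[(c)] For every learner that makes at most $n$ deployments, there is an $i$ such that under $\D_i$
\[
\PR(\hat\theta)-\PR^*\ge(c_\C-\delta)\frac{L^2\epsilon^2}\mu\qquad\text{with probability at least }1-\frac{(n+1)(d+1)}N .
\]
\end{enumerate}
\end{theorem}

The instances for WSC meet every hypothesis of the two theorems in Section~3 of \citet{zhao}, except that the optimum is not stable. So no smallness condition on $\epsilon$ can replace that hypothesis. Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the last row of the table.

\begin{corollary}
Let $\mathcal E_\C(d,n)$ be the minimax expected excess risk with $n$ deployments under Assumptions~\ref{a:smooth}--\ref{a:cond}. If $n_d/d\to\infty$ and $n_d=e^{o(d)}$, then
\[
c_\C\frac{L^2\epsilon^2}\mu\le\liminf_{d\to\infty}\mathcal E_\C(d,n_d)\le\limsup_{d\to\infty}\mathcal E_\C(d,n_d)\le c_\C\frac{L^2\epsilon^2}\mu+\frac{8\beta L^2\epsilon^3}{\mu^2}.
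\]
\end{corollary}

\paragraph{Hiding one direction.} The loss will have $N$ valleys, and the shift will penalize all but one of them. Hiding a direction among exponentially many is a classical device in oracle complexity and in the theory of convex bodies \citep{nemirovski,barany}. Our task is to shape the valleys so that Lemma~\ref{lem:anchor} is tight.

Put $\eta=\delta/7$ and fix a unit vector $e$. Choose unit vectors $u_1,\dots,u_N\perp e$ with $|\ip{u_i}{u_j}|\le\eta$ for $i\ne j$. Normalized random sign vectors work with positive probability, since by Hoeffding's inequality each pair fails with probability at most $2\exp(-\eta^2(d-1)/2)\le2/N^2$. Note that $\|u_i-u_j\|\ge1$ for $i\ne j$.

Let $B_j$ be the closed unit disc in the plane $\mathrm{span}(e,u_j)$. For $0\le i\le N$, let $K_i$ be the convex hull of the discs $B_j$ with $j\ne i$, so that $K_0$ uses all of them. Given a multiple $m$ of $e$, define
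\[
g_i(x)=\max_{p\in K_i}\Big\{\ip p{x-m}-\frac\eta2\|p\|^2\Big\}.
\]
Each $g_i$ is nonnegative, convex and $1$-Lipschitz. Its gradient is the projection of $(x-m)/\eta$ onto $K_i$, which is $(1/\eta)$-Lipschitz. For $1\le i\le N$,
\begin{equation}\label{eq:g}
g_0(x)\ge\|x-m\|-\eta/2\quad\text{on }\mathrm{span}(e,u_i),\qquad g_i(m+bu_i)\le b\eta\quad\text{for }b\ge0.
\end{equation}
The first bound follows by taking $p\in B_i$ parallel to $x-m$. The second holds because $\ip p{u_i}\le\eta$ on $K_i$.

\begin{proposition}\label{prop:hide}
Let $f$ satisfy $\C$ with constant $1$ and have minimum $f(0)=0$. Suppose that $\nabla f$ has a Lipschitz constant depending only on $\delta$, and that for some $V$
\begin{equation}\label{eq:gap}
\inf(f+g_0)\ge V-4\eta,\qquad \inf(f+g_i)\le V-c_\C+3\eta\quad(1\le i\le N).
\end{equation}
Then Theorem~\ref{thm:lower} holds for $\C$.
\end{proposition}

\begin{proof}
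Write $x=\mu\theta/(L\epsilon)$, let $z$ be real, and set
\[
\ell(z;\theta)=Uf(x)+Lz,\qquad \D_i(\theta)=\mathcal N\big(Ug_i(x)/L,\,1\big)\qquad(0\le i\le N).
\]
The mean of $\D_i(\theta)$ is $\epsilon$-Lipschitz in $\theta$, and $\DPR(\theta_1,\theta_2)=U(g_i(x_1)+f(x_2))$. This gives (a) and (b).

Fix any $x$. By Carath\'eodory's theorem, the maximizer defining $g_0(x)$ is a convex combination of points from at most $d+1$ discs. Hence $g_i(x)=g_0(x)$ for all but at most $d+1$ indices $i$.

Now fix the learner's random seed and run it on $\D_0$. For all but $(n+1)(d+1)$ indices $i$, the functions $g_i$ and $g_0$ agree at every deployed point and at the output $\hat x$. For each such $i$ the run on $\D_i$ is identical, and \eqref{eq:gap} gives
\[
(f+g_i)(\hat x)-\inf(f+g_i)\ge c_\C-7\eta=c_\C-\delta .
\]
Averaging over the seed and over $i$ proves (c).
\end{proof}

It remains to construct $f$, which we do in three examples. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$.

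\begin{example}[QG: isolated wells]
Let $m=e$, $b=\sqrt2-1$ and $Q=\{0\}\cup\{m+bu_j:1\le j\le N\}$. Then
\[
f(x)=\tfrac12\|x\|^2+1-\sum_{p\in Q}\chi(\|x-p\|/\eta)
\]
meets the hypotheses of Proposition~\ref{prop:hide} for QG, with $V=1$.
\end{example}

\begin{proof}
Points of $Q$ are at least $b>2\eta$ apart, so the bumps have disjoint supports. Thus $f\ge\frac12\|x\|^2$ with equality on $Q$, and the Hessian is bounded in terms of $\eta$.

Every $p\in Q$ satisfies $\frac12\|p\|^2+\|p-m\|=1$ and $\|p\|\le\frac32$. So \eqref{eq:g} gives $f+g_0\ge1-3\eta$ within distance $\eta$ of $Q$. Elsewhere $f\ge1$ and $g_0\ge0$. Finally, $(f+g_i)(m+bu_i)\le1-b+\eta$.
\end{proof}

The other conditions forbid spurious local minima, so each well must be joined to the origin by a valley. The next lemma, proved in Appendix~\ref{app:lower}, builds curved valleys with no loss in the PL constant.

\begin{lemma}\label{lem:valley}
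Let $\phi:[0,\infty)\to[0,\pi/2]$ be smooth, and equal to a constant less than $\pi/2$ near $0$. Let
\[
\gamma_j(s)=\int_0^s\big(\sin\phi(t)\,e+\cos\phi(t)\,u_j\big)\,dt .
\]
Suppose that $V,T,b\in[0,2]$ satisfy
\[
s^2/2+\|\gamma_j(s)-m\|\ge V-\eta\quad(s\ge0),\qquad\|\gamma_j(T)-m-bu_j\|\le\eta .
\]
Then some $f$ with minimum $f(0)=0$ satisfies PL with constant $1$ and
\[
\inf(f+g_0)\ge V-4\eta,\qquad\inf(f+g_i)\le T^2/2+3\eta\quad(1\le i\le N).
\]
The Lipschitz constant of $\nabla f$ is bounded in terms of $\phi$ and $\eta$ alone. If $\phi$ is constant, then $f$ also satisfies WSC with constant $1$.
\end{lemma}

\begin{example}[WSC and RSI: straight valleys]
Lemma~\ref{lem:valley} applies with the constant $\phi=\arcsin\sqrt{2/3}$, $m=\frac23\sqrt{2/3}\,e$, $T=\frac23$ and $V=\frac7{18}$. Here $V-T^2/2=\frac16$.
\end{example}

\begin{proof}
We have $\gamma_j(T)=m+bu_j$ with $b=2/(3\sqrt3)$. The function
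\[
s^2/2+\|\gamma_j(s)-m\|=s^2/2+\sqrt{s^2-\tfrac89s+\tfrac8{27}}
\]
is convex. At $s=\frac13$ its derivative is zero and its value is $\frac7{18}$.
\end{proof}

\begin{example}[PL: curved valleys]
Take $V$ from Lemma~\ref{lem:curve}(ii). Lemma~\ref{lem:valley} applies with $m=Ve$, $T=T_V$ and some $\phi$ depending only on $\delta$. Here $V-T^2/2=c_{\PL}$.
\end{example}

\begin{proof}
Let $\vartheta$ and $y=(y_1,y_2)$ be as in \eqref{eq:y}, extended to all $s\ge0$. Choose a smooth $\phi$ with values in $[0,\pi/2]$, vanishing near $0$, such that $\int_0^\infty|\phi-\vartheta|\le\eta$. For every $s$, the point $\gamma_j(s)$ is then within $\eta$ of $m-y_1(s)e+y_2(s)u_j$. Lemma~\ref{lem:curve}(i) gives both required inequalities, and $b\le T_V\le2$.
\end{proof}

Together with Proposition~\ref{prop:hide} and \eqref{eq:chain}, the three examples prove Theorem~\ref{thm:lower}.

\section{Conclusion}

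When the optimum is not stable, each of the four relaxations leaves a worst-case excess risk of order $L^2\epsilon^2/\mu$. A number of deployments linear in $d$ brings the learner arbitrarily close to the constant $c_\C$ under weak shifts, and passing it takes exponentially many. The constant reflects what the condition supplies between a good model and the stable point: a segment, a curve, or nothing.

Three questions remain.
\begin{enumerate}
\item Our bounds differ by $8\rho U$, so they match only to leading order in $\epsilon$. What are the prices at a fixed $\rho>0$?
\item We count deployments and samples, and the last step of our algorithm is a nonconvex minimization. For which losses can the same guarantee be reached in polynomial time?
\item We assume a unique minimizer, as \citet{zhao} does for WSC and RSI. What replaces $c_{\PL}$ for overparameterized models, whose minimizers form a manifold?
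\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Flow lines, the implications, and Proposition~\ref{prop:split}}\label{app:prelim}

\paragraph{Flow lines.} The following argument is standard \citep[see][]{karimi}. Let $f$ satisfy PL with constant $1$ and have minimum $f(0)=0$. Away from $0$, the function $h=\sqrt{2f}$ is $C^1$ and $\|\nabla h\|\ge1$. Given $x\ne0$, use Peano's theorem to solve $\gamma'=\nabla h(\gamma)/\|\nabla h(\gamma)\|^2$ backwards in time from $\gamma(h(x))=x$. Then $h(\gamma(s))=s$ and $\|\gamma'\|\le1$. A maximal solution has a limit at its left endpoint $s_0$, and it could be continued if $s_0>0$. Hence $s_0=0$, and $\gamma(0)=0$ because the minimizer is unique. For $x=0$, take the one-point curve.

\paragraph{The implications \eqref{eq:chain}.} Rescale so that $\mu=1$. The flow line gives $\|x\|\le h(x)$, so PL implies QG. WSC implies PL because $\ip{\nabla f}x-\frac12\|x\|^2\le\frac12\|\nabla f\|^2$. Adding the WSC and QG inequalities gives RSI. Integrating RSI along $[0,x]$ gives QG.

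\begin{proof}[Proof of Proposition~\ref{prop:split}]
By Assumption~\ref{a:sens}, the expectations of an $a$-Lipschitz function under $\D(\theta(x))$ and $\D(\theta(x'))$ differ by at most $a(U/L)\|x-x'\|$. We apply this three times.

Applied to $\ell(\cdot;\tps)$, it shows that $g$ is $1$-Lipschitz. Convexity of $g$ is Assumption~\ref{a:mix}. Applied to $\ell(\cdot;\theta(x))$ with $x'=0$, it gives $|P(x)-f(x)|\le\|x\|$. Finally, $\ell(\cdot;\theta(x))-\ell(\cdot;\tps)$ is $\rho L\|x\|$-Lipschitz by Assumption~\ref{a:smooth}, which gives $|P(x)-g(x)-f(x)|\le\rho\|x\|^2$.

By QG, $P(x)\ge f(x)-\|x\|\ge\frac12\|x\|^2-\|x\|\ge-\frac12$. So the continuous function $P$ is coercive and has a minimizer $x^*$. From $P(x^*)\le P(0)=0$ we get $\frac12\|x^*\|^2\le f(x^*)\le\|x^*\|$, and hence $\|x^*\|\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $g_\tau(x)=\E g(x+\tau\xi)$ with $\xi\sim\mathcal N(0,I_d)$. This function is smooth, convex and $1$-Lipschitz, and $g\le g_\tau\le g+\tau\sqrt d$. Let $m$ minimize $g_\tau+\frac\lambda2\|\cdot\|^2$, and write $\hat m=m_{n+1}$.

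\paragraph{Finding the anchor.} Condition on the steps before $t$. Gaussian integration by parts gives $\E v_t=\nabla g_\tau(m_t)$. The difference quotient in $v_t$ is an odd, $1$-Lipschitz function of $\xi_t$. By Gaussian concentration it exceeds $r$ in absolute value with probability at most $2e^{-r^2/2}$, so its fourth moment is at most $16$. By Cauchy--Schwarz, $\E\|v_t\|^2\le4\sqrt{d(d+2)}\le8d$. To leave room for sampling noise, we use only the bound $9d$.

For $t\ge2$, the vector $-\lambda m_t$ is the average of $v_1,\dots,v_{t-1}$. Hence $\E\|v_t+\lambda m_t\|^2\le36d$ for all $t$. We also have $m_{t+1}=m_t-(v_t+\lambda m_t)/(\lambda t)$ and $\lambda^2\ge\frac12$. By $\lambda$-strong convexity, $a_t=\E\|m_t-m\|^2$ satisfies
\[
a_{t+1}\le(1-2/t)\,a_t+72d/t^2 .
\]
Induction gives $a_{t+1}\le72d/t$. Thus $\E\|\hat m-m\|\le\sqrt{72d/n}$.

\paragraph{Retraining.} Let $x'$ be given by Lemma~\ref{lem:anchor} for $m$ and $x^*$. It is feasible in Step 3, since $\frac12\|x'\|^2\le f(x')\le f(x^*)\le2$. Using Proposition~\ref{prop:split} in the first and last lines, and $\nabla g_\tau(m)=-\lambda m$ in the fourth,
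\begin{align*}
P(\hat x)-4\rho&\le f(\hat x)+g_\tau(\hat x)\le f(\hat x)+\|\hat x-\hat m\|+g_\tau(\hat m)\\
&\le f(x')+\|x'-m\|+g_\tau(m)+2\|\hat m-m\|\\
&\le f(x^*)+c_\C+g_\tau(m)-\lambda\ip m{x^*-m}+2\|\hat m-m\|\\
&\le f(x^*)+g_\tau(x^*)+c_\C+2\|\hat m-m\|\\
&\le P(x^*)+4\rho+\sqrt{d/n}+c_\C+2\|\hat m-m\| .
\end{align*}
Take expectations and use $1+2\sqrt{72}<18$.

\paragraph{Finite samples.} The variance of $\ell(z;\tps)/U$ is at most $(L\sigma/U)^2$. So sampling adds to each difference quotient a conditionally centered error of variance at most $2(L\sigma/U)^2/(4\tau^2k)\le1$. Thus $v_t$ remains unbiased and $\E\|v_t\|^2\le9d$.

Let $\hat f(x)$ be the sample mean of $F(z;x)=[\ell(z;\theta(x))-\ell(z;\tps)]/U$ under $\D(\tps)$. Using $\hat f$ in Step 3 adds at most $2\sup_{\|x\|\le2}|\hat f-f|$ to the bound. By symmetrization, the expected supremum is at most that of $|X_x|$, where
\[
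X_x=\frac1k\sum_{i=1}^k\varsigma_i\big[F(z_i;x)-F(z_i';x)\big],
\]
the $z_i'$ are independent copies of the $z_i$, and the $\varsigma_i$ are random signs. We have $X_0=0$, and the $i$th bracket is $\beta\|z_i-z_i'\|/(L\epsilon)$-Lipschitz in $x$. Given the data, $X_x-X_{x'}$ is therefore sub-Gaussian with parameter $\Lambda\|x-x'\|$, where
\[
\Lambda=\frac\beta{kL\epsilon}\Big(\sum_i\|z_i-z_i'\|^2\Big)^{1/2}.
\]
For such a process on a ball of radius $2$ in $\R^d$, Dudley's inequality \citep[Section 8.1]{vershynin} bounds the expected supremum by $O(\Lambda\sqrt d)$. Finally, $\E\Lambda\le\beta\sigma/(L\epsilon\sqrt k)\le\rho/\sqrt n$. \qed

\subsection{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

We need a Wirtinger inequality with coupled endpoints. Its proof is the classical argument of Jacobi and Picone.

\begin{lemma}\label{lem:wirt}
On $[0,T]$, let $\nu>0$ be Lipschitz, let $q$ be bounded and measurable, and let $y=(y_1,y_2)$ have a Lipschitz derivative. Suppose that $y_1+y_2>0$, that $y(0)$ and $y(T)$ are linearly independent, and that
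\[
(\nu y')'=-qy\ \text{ a.e.},\qquad\nu(0)y'(0)=\lambda y(T),\qquad\nu(T)y'(T)=-\lambda y(0).
\]
Then every Lipschitz curve $Y$ on $[0,T]$ in a Euclidean space satisfies
\[
\int_0^Tq\|Y\|^2\le\int_0^T\nu\|Y'\|^2+2\lambda\ip{Y(0)}{Y(T)},
\]
with equality for $Y=y$.
\end{lemma}

\begin{proof}
For scalar Lipschitz functions $a,z$, put
\[
B(a,z)=\int_0^T(\nu a'z'-qaz)+\lambda\big(a(0)z(T)+a(T)z(0)\big).
\]
Integration by parts gives $B(y_1,z)=B(y_2,z)=0$ for all $z$, which proves the case of equality. For the inequality, it suffices to show $B(z,z)\ge0$ for each coordinate $z$ of $Y$. Subtracting a combination of $y_1$ and $y_2$ does not change $B(z,z)$, so we may assume $z(0)=z(T)=0$. With $p=y_1+y_2$,
\[
B(z,z)=B(z,z)-B(p,z^2/p)=\int_0^T\nu\,(z'-zp'/p)^2\ge0 .\qedhere
\]
\end{proof}

\paragraph{Part (i).} On $[0,\min\{1,\sqrt{2V}\})$, the function $\psi(s)+\arcsin s$ increases strictly from $0$. Its limit exceeds $\pi/2$: if $2V<1$ then $\psi$ diverges, and otherwise $\arcsin s\to\pi/2$. So $s_V$ exists and is unique, and it is continuous in $V$ by the implicit function theorem.

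Since $\psi(s_V)=\arccos s_V$, we have $y(s_V)=(R(s_V)s_V,\,b)$ with $b=R(s_V)\sqrt{1-s_V^2}>0$. Afterwards $y'=(-1,0)$, so $y(T_V)=(0,b)$. Unit speed gives $T_V\ge\max\{V,b\}$. The function $\|y(s)\|+s^2/2$ is $C^1$, equals $V$ up to time $s_V$, and is convex afterwards. Hence it is always at least $V$.

\paragraph{Part (ii).} For now let $V>0$ be arbitrary, and write $T=T_V$ and $\lambda=T/V$. On $[0,s_V]$ define
\[
\nu=\frac{Tb}{R\sqrt{1-s^2}},\qquad w=\nu\Big(\frac1R+\frac1{1-s^2}\Big),\qquad q=\frac wR .
\]
On $(s_V,T]$ put $\nu=T$ and $w=q=0$. Then $\nu$ is continuous and $\nu'=sw$. On $[0,s_V]$ we also have $\nu\vartheta'=w\sqrt{1-s^2}$, and hence
\[
(\nu y')'=w\Big[s\,(-\sin\vartheta,\cos\vartheta)-\sqrt{1-s^2}\,(\cos\vartheta,\sin\vartheta)\Big]=-w\,(\cos\psi,\sin\psi)=-qy .
\]
On $(s_V,T]$ both sides vanish. At the endpoints,
\[
\nu(0)y'(0)=(0,Tb/V)=\lambda y(T),\qquad\nu(T)y'(T)=(-T,0)=-\lambda y(0).
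\]
On $[0,T]$ the curve stays in the closed first quadrant and avoids the origin. So Lemma~\ref{lem:wirt} applies.

Put $I=\int\nu$, $J=\int s^2w$ and $H(V)=\int w$, all integrals being over $[0,T]$. Integrating $(s\nu)'=\nu+s^2w$ gives $I+J=T^2$. The case of equality in Lemma~\ref{lem:wirt} gives $I=\int wR=VH(V)-J/2$. Therefore
\begin{equation}\label{eq:I}
I=2VH(V)-T^2 .
\end{equation}

We now choose $V$ so that $w$ is a probability density. Since $I>0$ and $T\ge V$, identity \eqref{eq:I} gives $H(V)>V/2$, so $H(2)>1$. At $V=\frac12$ we have $\psi=2\arcsin s$, and therefore $s_V=\frac12$, $T=\frac{11}{16}$ and $b=\frac{3\sqrt3}{16}$. This gives
\[
H(\tfrac12)=6Tb\int_0^{1/2}(1-s^2)^{-5/2}\,ds=6Tb\cdot\frac{10}{9\sqrt3}=\frac{55}{64}<1 .
\]
By continuity, $H(V)=1$ for some $V\in[\frac12,2]$. Fix this $V$. Then $I/2=V-T^2/2$, and in particular $T\le2$.

Given $Z$, put $a=T'/T$ and $Y(s)=Z(as)$, so that $\|Y'\|\le a$. We bound the minimum in \eqref{eq:curve} by an average against $w$. We then use $\|Y\|\le\frac12(\|Y\|^2/R+R)$ on $[0,s_V]$, followed by Lemma~\ref{lem:wirt}:
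\begin{align*}
\min_s\Big(\|Z(s)\|+\frac{s^2}2\Big)&\le\int w\Big(\|Y\|+\frac{a^2s^2}2\Big)\le\frac12\int q\|Y\|^2+\frac I2+\frac{a^2J}2\\
&\le\frac{a^2(I+J)}2+\frac I2+\lambda\ip{Z(0)}{Z(T')}\\
&=\frac{T'^2}2+\Big(V-\frac{T^2}2\Big)+\lambda\ip{Z(0)}{Z(T')} .
\end{align*}
Apply this to the curve of part (i) for any other $V'>0$, with $T'=T_{V'}$. Its endpoints are orthogonal, so $V'-T_{V'}^2/2\le V-T^2/2$. Hence $V$ is a maximizer, $c_{\PL}=V-T^2/2$, and \eqref{eq:curve} holds.

\paragraph{Part (iii).} The choice $V=\frac12$ gives $c_{\PL}\ge\frac12-\frac12(\frac{11}{16})^2=\frac{135}{512}$.

For the upper bound, let $T=T_V$ and $\kappa=\pi/(2T)$. The quarter circle $(\cos\kappa s,\sin\kappa s)$ satisfies the hypotheses of Lemma~\ref{lem:wirt} with $\nu=1$, $q=\kappa^2$ and $\lambda=\kappa$. Applied to the curve $y$ of part (i), the resulting inequality reads $\kappa^2\int_0^T\|y\|^2\le T$. Hence
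\[
V-\frac{T^2}6\le\frac1T\int_0^T\|y\|\le\frac{2T}\pi,\qquad\text{so}\qquad V-\frac{T^2}2\le\frac{2T}\pi-\frac{T^2}3\le\frac3{\pi^2}.
\]
This completes the proof of Lemma~\ref{lem:curve}. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We prove Lemma~\ref{lem:valley}. For straight valleys the construction is a homogeneous function with a prescribed angular profile, a familiar source of star-convex examples \citep{leevaliant}. For curved valleys we rotate the profile as the radius grows.

\paragraph{Polar form.} For $s>0$,
\[
\ip{\gamma_j(s)}{\gamma_j'(s)}=\int_0^s\cos(\phi(s)-\phi(t))\,dt>0,\qquad\ip{\gamma_j(s)}{e+u_j}\ge s .
\]
So the radius increases strictly to infinity along $\gamma_j$, and we can write the curve as
\[
r\mapsto r\,v_j(r),\qquad v_j(r)=\cos\alpha(r)\,e+\sin\alpha(r)\,u_j .
\]
Here $\alpha$ is smooth, takes values in $(0,\pi/2]$, and is constant near $0$. If necessary, modify $\alpha$ on $(2,\infty)$ so that it is eventually constant, keeping these properties. Let
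\[
S(r)=\int_0^r\sqrt{1+t^2\alpha'(t)^2}\,dt
\]
be the arc length. Then $S(r)\ge r$, and $rv_j(r)=\gamma_j(S(r))$ for $r\le2$.

\paragraph{The function.} Put $\omega=\min\{\eta,\frac13\min_r\sin\alpha(r)\}>0$ and $A=\max\{1/\eta,\max_rS'(r)\}$. For $r=\|x\|>0$ define
\[
\zeta(x)=\sum_{j=1}^N\chi\Big(\frac{\|x/r-v_j(r)\|}\omega\Big),\qquad h(x)=\zeta(x)S(r)+(1-\zeta(x))Ar,\qquad f(x)=\tfrac12h(x)^2,
\]
and let $f(0)=0$. Since $\|v_i(r)-v_j(r)\|\ge3\omega$ for $i\ne j$, the terms of $\zeta$ have disjoint supports in $\R^d\setminus\{0\}$. Thus $0\le\zeta\le1$ and $h\ge S(r)\ge r$. In particular, $0$ is the unique minimizer of $f$.

\paragraph{Smoothness.} The function $f$ is smooth away from $0$. Near $0$ it is homogeneous of degree $2$. For large $r$, the function $\zeta$ is homogeneous of degree $0$ and $S(r)-r$ is constant, so $f$ is a sum of homogeneous functions of degrees $2$, $1$ and $0$. Hence $f$ is $C^1$, and its Hessian is bounded on $\R^d\setminus\{0\}$.

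The bound does not depend on $d$ or $N$. Near any $x\ne0$, at most one term $j$ of $\zeta$ is present, and $f$ is a fixed function of $\|x\|$, $\ip ex$ and $\ip{u_j}x$. Its second derivative at $x$ in a direction $a$ can be computed in a four-dimensional subspace containing $e,u_j,x,a$. In that subspace it is a second derivative of one fixed function on $\R^4$.

\paragraph{The PL inequality.} Fix $x\ne0$ with $\|x\|=r$, and choose $j$ such that all other terms of $\zeta$ vanish near $x$. Let $O_t$ rotate the plane $\mathrm{span}(e,u_j)$ by the angle $\alpha(t)-\alpha(r)$ and fix its orthogonal complement. Thus $O_tv_j(r)=v_j(t)$. Consider the path $x(t)=(t/r)\,O_tx$. It satisfies $\|x(t)\|=t$ and
\[
x(t)/t-v_j(t)=O_t\big(x/r-v_j(r)\big).
\]
So $\zeta(x(t))$ is constant for $t$ near $r$. The radial and rotational parts of $x'(r)$ are orthogonal. Therefore
\[
\frac d{dt}h(x(t))\Big|_{t=r}=\zeta S'(r)+(1-\zeta)A\ge S'(r),\qquad\|x'(r)\|^2\le1+r^2\alpha'(r)^2=S'(r)^2 .
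\]
It follows that $\|\nabla h(x)\|\ge1$, which is the inequality $\|\nabla f\|^2\ge2f$.

If $\phi$ is constant, then so is $\alpha$, and $f$ is homogeneous of degree $2$. In that case $\ip{\nabla f(x)}x=2f(x)\ge f(x)+\frac12\|x\|^2$, which is WSC.

\paragraph{The two infima.} We bound $f+g_0$ in three cases.
\begin{enumerate}
\item If $r\ge2$, then $f+g_0\ge r^2/2\ge2\ge V$.
\item Suppose that $x=0$ or $\zeta(x)=0$. The hypothesis at $s=0$ gives $\|m\|\ge V-\eta$. By \eqref{eq:g} at the origin and the Lipschitz property of $g_0$,
\[
(f+g_0)(x)\ge\tfrac12A^2r^2-r+\|m\|-\tfrac\eta2\ge V-\tfrac32\eta-\tfrac1{2A^2}\ge V-2\eta .
\]
\item Suppose that $0<r<2$ and $\zeta(x)>0$. Then $x$ is within $r\omega\le2\eta$ of $\gamma_j(S(r))$ for some $j$. By \eqref{eq:g},
\[
(f+g_0)(x)\ge\tfrac12S(r)^2+\|\gamma_j(S(r))-m\|-\tfrac52\eta\ge V-4\eta .
\]
\end{enumerate}
Finally, the point $\gamma_i(T)$ has radius at most $T\le2$, so $\zeta=1$ and $f=T^2/2$ there. It lies within $\eta$ of $m+bu_i$. By \eqref{eq:g}, $g_i(\gamma_i(T))\le b\eta+\eta\le3\eta$. \qed

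\end{document}
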